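\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Lq}{\mathcal L_q}
\newcommand{\T}{\mathcal T}
\newcommand{\mm}{\mathfrak m}

\title{The price of control bands in cash management\\ is the golden ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cash balance follows a L\'evy process with finite mean and may be raised or lowered at a fixed plus proportional cost. Costs are discounted over an infinite horizon. The opportunity cost is non-negative, convex, and steep enough at infinity to outweigh the proportional charges. Control band policies are the standard rules for this problem, but in the presence of jumps they need not be optimal. We determine exactly how much they can lose. There is always one control band policy whose cost, from every initial level, is at most $(1+\sqrt5)/2$ times the optimal cost, and no smaller constant has this property. Nothing is assumed about the shape of the L\'evy measure. The same constant is exact for the stationary discounted periodic review cash balance problem. We also find the exact worst-case additive loss of policies with $n$ inaction intervals.
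\end{abstract}

\section{Introduction}

In the cash management problem a balance moves at random, an opportunity cost is paid on its level, and each deposit or withdrawal carries a fixed and a proportional charge. The usual rule is a control band policy. It has four levels $a<\alpha\le\beta<b$. A balance at or below $a$ is raised to $\alpha$, and a balance at or above $b$ is lowered to $\beta$. Lakner and Reed \cite{LR} study this problem for a L\'evy cash flow with finite mean. They conjecture that the optimal policy is a control band, and prove that it is whenever a certain free boundary problem has a suitable solution. This leaves open whether a manager who knows little about the jumps is justified in using a band.

Our main result answers this question. Let $\Phi=(1+\sqrt5)/2$, let $V$ be the optimal discounted cost, and let $V_0\ge0$ be the optimal cost when the fixed charges are waived. For every L\'evy process with finite mean and every convex opportunity cost satisfying the growth condition \eqref{growth}, some control band policy has a cost $J$ with
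\[
J(x)-V_0(x)\le\Phi\,\bigl(V(x)-V_0(x)\bigr)\qquad\text{for all }x.
\]
In particular $J\le\Phi V$. The constant in this last inequality cannot be lowered, even for a Poisson process with one jump size. Our second result is that a policy with $n$ inaction intervals comes within $\frac1n\inf(V-V_0)$ of $V$. This is also best possible.

A band fails to be optimal when the optimal inaction region has gaps. We show that the rates of loss from ignoring the gaps have a bounded sum, so that at most one gap can be costly. We then compare two bands, one which ignores that gap and one which stops at it. The second is expensive only if the value function drops far beyond the gap or long jumps are frequent. In either event the balance spends limited time in the gap, and the first band is cheap. Section~\ref{sec:main} states the results, Section~\ref{sec:analysis} compares the two bands, and Section~\ref{sec:example} gives the extremal example. The properties of $V$ that we need are proved in the Appendix, with no smoothness assumed.

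For Brownian cash flows, the optimality of control bands is due to Constantinides and Richard \cite{CR} and Harrison, Sellke and Taylor \cite{HST}. Dai and Yao \cite{DY} treat convex costs under the average cost criterion. With jumps, optimality is known for one-sided versions of the problem \cite{BLS,Y17} and for spectrally one-sided processes without fixed charges \cite{BY}. For the full problem, Bar-Ilan, Perry and Stadje \cite{BPS} and Yamazaki \cite{Y14} compute the cost of a given band, and \cite[Section 5]{Y14} conjectures that bands are optimal under a condition such as convexity. In periodic review, Neave \cite{N} showed that they need not be. Chen and Simchi-Levi \cite{CS} give a partial description of the optimal policy there. These results do not bound the loss from using a band. Tight worst-case guarantees for simple policies in other inventory systems were obtained recently by Hu \cite{H1,H2}.

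Several of our tools are adapted from elsewhere. We approximate by allowing interventions only at Poisson times, as in \cite{DW}. Lemma~\ref{A1} is in the spirit of Scarf's $K$-convexity \cite{S}. Lemma~\ref{A3} is an inequality of Lewy--Stampacchia type \cite{LS}, which we prove using a downward truncated variation \cite{Lo}. Lemma~\ref{A4} rests on a form of Kato's inequality \cite{K}.

\section{The Model}\label{sec:model}

Let $Y$ be a L\'evy process relative to a filtration satisfying the usual conditions. It starts from $x$ under $P_x$ and has L\'evy measure $\nu$. We assume throughout that $E_0|Y_1|<\infty$. Its generator
\[
\A f(x)=\tfrac12\sigma^2f''(x)+\mu_0f'(x)+\int\bigl[f(x+s)-f(x)-sf'(x)1_{\{|s|<1\}}\bigr]\nu(ds)
\]
therefore maps $C^2$ functions with bounded first and second derivatives to bounded functions.

A policy $\pi$ consists of stopping times $0\le\tau_1<\tau_2<\cdots$, which are finite in number or tend to infinity, and of transfers $\xi_i$ known at time $\tau_i$. The controlled balance is $X_t=Y_t+\sum_{\tau_i\le t}\xi_i$. We write $X_i^-=X_{\tau_i}-\xi_i$ for the level from which the $i$th transfer is made. For a discount rate $\lambda>0$, the cost of $\pi$ is
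\[
J_\pi(x)=E_x\Bigl[\int_0^\infty e^{-\lambda t}\phi(X_t)\,dt+\sum_ie^{-\lambda\tau_i}g(\xi_i)\Bigr],\qquad
g(\xi)=\begin{cases}C+c\xi,&\xi>0,\\0,&\xi=0,\\D-d\xi,&\xi<0.\end{cases}
\]
Here $C,D>0$ and $c,d\ge0$. We assume that $\phi:\R\to[0,\infty)$ is convex and that
\begin{equation}\label{growth}
\phi'(-\infty)<-\lambda c,\qquad \phi'(+\infty)>\lambda d .
\end{equation}
Infinite limits are allowed. Let $V=\inf_\pi J_\pi$, and let $V_0$ be the same infimum when $C=D=0$. Put
\[
Z=V-V_0,\qquad\Delta=\inf Z,\qquad W(x)=V(x)+cx,\qquad U(x)=V(x)-dx .
\]

An \emph{$n$-band policy} is specified by at most $n+1$ closed intervals, among them a left and a right half-line, and by a return level for each interval. The return levels lie outside all of the intervals. Whenever the balance is in one of the intervals, it is moved to the return level of the first interval that contains it. The inaction region is thus bounded and has at most $n$ components. A \emph{control band policy} $(a,\alpha,\beta,b)$, with $a<\alpha\le\beta<b$, is the $1$-band policy that sends $(-\infty,a]$ to $\alpha$ and $[b,\infty)$ to $\beta$.

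Since $V$ need not be differentiable, we read equations in the martingale sense. For $f$ Lipschitz and $\psi$ Borel and locally bounded, $(\lambda-\A)f=\psi$ means that
\[
e^{-\lambda t}f(Y_t)+\int_0^te^{-\lambda s}\psi(Y_s)\,ds,
\]
stopped when $Y$ leaves any bounded interval, is a martingale under each $P_x$. An $n$-band policy has finitely many return levels, all in an open inaction region, so $E_x\sum_ie^{-\lambda\tau_i}<\infty$. Optional stopping between transfers then gives, under such a policy,
\begin{equation}\label{dynkin}
f(x)=E_x\Bigl[\int_0^\infty e^{-\lambda t}\psi(X_t)\,dt+\sum_ie^{-\lambda\tau_i}\bigl(f(X_i^-)-f(X_{\tau_i})\bigr)\Bigr].
\end{equation}
We call a bounded continuous $f$ \emph{excessive} if $e^{-\lambda t}f(Y_t)$ is a supermartingale under each $P_x$. Non-negative constants are excessive, and so are sums and minima of excessive functions.

\section{Main Results}\label{sec:main}

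The assumptions of Section~\ref{sec:model} are in force. Let $\eta=\Phi-1=0.618\ldots$, so that $\eta^2=1-\eta$.

\begin{theorem}\label{main}
(i) There is a control band policy $\pi$ such that
\[
J_\pi(x)\le V(x)+\eta\bigl(V(x)-V_0(x)\bigr)\le\Phi V(x),\qquad x\in\R .
\]
(ii) For each $\Phi'<\Phi$ there is an instance, with $Y$ compound Poisson, in which every control band policy $\pi$ has $J_\pi(x)>\Phi'V(x)$ for some $x$.
\end{theorem}

\begin{theorem}\label{nband}
For each $n\ge1$ there is an $n$-band policy $\pi$ with $J_\pi\le V+\Delta/n$ on $\R$. For no $n$ can $1/n$ be replaced by a smaller constant valid for all instances.
\end{theorem}

\begin{corollary}\label{cor}
(i) Consider the infinite horizon periodic review problem with i.i.d.\ integrable cash flows and discount factor $\gamma\in(0,1)$. Transfers cost $g$, and $\phi$ is charged on the level after each decision. Assume \eqref{growth} with $\lambda=1-\gamma$. Then some control band policy costs at most $\Phi$ times the optimum from every initial level. For each $\gamma$ the constant is best possible.

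(ii) In continuous time, replace \eqref{growth} by $\phi(\pm\infty)=\infty$. Then the infimum of the long run average expected cost over control band policies is at most $\Phi$ times its infimum over all policies.
\end{corollary}

Sharpness in these statements refers to one policy serving all initial levels. We do not claim that $\Phi$ is the best constant for a band chosen for one given initial level, or in Corollary~\ref{cor}(ii).

The proofs use two propositions on the value function, both proved in the Appendix. Reflecting the state space exchanges deposits and withdrawals, and the mirror image of each statement below holds as well.

\begin{proposition}\label{shape}
The functions $V$ and $V_0$ are Lipschitz, and $V(x)\le V(y)+g(y-x)$ for all $x,y$. There are numbers $-N\le a_0\le b_0\le N$ with the following properties. The function $V_0$ is convex, with slope $-c$ on $(-\infty,a_0)$ and slope $d$ on $(b_0,\infty)$. Also $W=C+\min W$ on $(-\infty,-N]$ and $U=D+\min U$ on $[N,\infty)$. The same $N$ serves for all smaller discount rates.
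\end{proposition}

Call $y\ne x$ a \emph{target} of $x$ if $V(x)=V(y)+g(y-x)$. We have $g(s+s')<g(s)+g(s')$ for $s,s'\neq0$, so a target has no target of its own. Define the closed sets
\[
S^+=\Bigl\{x\le a_0:\ W(x)=C+\min_{[x,\infty)}W\Bigr\},\qquad
S^-=\Bigl\{x\ge b_0:\ U(x)=D+\min_{(-\infty,x]}U\Bigr\}.
\]
By the targets of $x\in S^+$ we always mean those to its right, namely the minimizers of $W$ on $[x,\infty)$. The convention for $S^-$ is the mirror image.

Let $(-\infty,a]$ and $[b,\infty)$ be the unbounded components of $S^+$ and $S^-$. Let $\alpha$ and $\beta$ be the largest minimizers of $W$ and $U$. They are targets of $-N$ and $N$, and $W-U$ is non-decreasing, so $a<\alpha\le\beta<b$. Finally, let
\begin{equation}\label{G}
G(x)=\max\Bigl\{\sum_{j=1}^n\bigl[Z(s_j)-Z(t_j)-C\bigr]:\ n\ge0,\ x\le s_1\le t_1\le\dots\le s_n\le t_n\Bigr\}.
\end{equation}
The function $Z$ is Lipschitz and is constant on each side of $[-N,N]$. Hence the number of positive terms in \eqref{G} is bounded, the maximum is attained, and $G$ is Lipschitz, bounded, non-negative and non-increasing.

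\begin{lemma}\label{elem}
(i) $Z(s)\le Z(t)+C$ for $s\le t\le a_0$.

(ii) If $x\in S^+$ has target $y$, then $Z\le Z(x)$ on $(-\infty,y]$ and $Z(y)\le Z(x)-C$.

(iii) On an interval contained in $S^+$, the functions $W$ and $Z$ are constant and all points have the same targets.

(iv) If $x\in S^+$, then $G$ is constant on $(-\infty,x]$.
\end{lemma}

\begin{proof}
We have $W(s)\le W(t)+C$ for $s\le t$. The function $W-Z$ is non-decreasing, and is constant on $(-\infty,a_0]$. This gives (i) and (ii). By (ii), on an interval in $S^+$ the continuous function $Z$ is non-decreasing, and it does not increase just to the right of any point. This gives (iii). For (iv), take a sum in \eqref{G} that starts to the left of $x$. By (i) we may drop the terms with $t_j\le x$. By (ii) we may replace a remaining $s_j<x$ by $x$.
\end{proof}

Let $O$ be the union of the interiors of $S^+$ and $S^-$, so that $Z$ is locally constant on $O$. Given a convex function $F$, define
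\begin{equation}\label{K}
K(x)=F(x)-\lambda Z(x)+\int\bigl[Z(x+s)-Z(x)\bigr]\nu(ds)\quad\text{on }O,\qquad K=0\quad\text{off }O .
\end{equation}
Then $K$ is continuous on $O$. We call each component of the open set $\{K>0\}\cap(a,b)$ a \emph{gap}. The supremum of $K$ on a gap is its \emph{height}.

\begin{proposition}\label{struct}
There is a convex function $F\ge0$, vanishing on $[a_0,b_0]$, for which the following hold.

(i) $(\lambda-\A)V=\phi-K$ and $(\lambda-\A)Z=F-K$.

(ii) $0\le K\le F$, and the functions $Z$ and $Z-G$ are excessive.

(iii) For almost every $x\in S^+$, $K(x)\le(y-x)|F'(x)|$, where $y$ is the largest target of $x$.

(iv) If $x_1,\dots,x_n$ lie in distinct gaps, then $\sum_jK(x_j)\le\lambda\Delta$. If one of these points $x_i$ lies in a gap $(p,p')\subset S^+$, then in fact
\[
F(p)-F(x_i)+\sum_jK(x_j)\le\lambda\Delta .
\]
\end{proposition}

By (ii), each gap lies in $S^+$ or in $S^-$. By (i) and \eqref{dynkin}, every $n$-band policy satisfies
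\begin{equation}\label{loss}
J_\pi(x)-V(x)=E_x\Bigl[\int_0^\infty e^{-\lambda t}K(X_t)\,dt+\sum_ie^{-\lambda\tau_i}\bigl(g(\xi_i)+V(X_{\tau_i})-V(X_i^-)\bigr)\Bigr].
\end{equation}
Thus $K$ is the rate of loss from waiting. We call the term in parentheses the \emph{slack} of the $i$th transfer. It vanishes for a move to a target.

\begin{proof}[Proof of the bound in Theorem~\ref{nband}]
The heights of the gaps sum to at most $\lambda\Delta$. Act on $(-\infty,a]$, on $[b,\infty)$, and on the closures of the $n-1$ highest gaps (all of them, if there are fewer). Use $\alpha$, $\beta$ and targets of these gaps as return levels. All slacks vanish by Lemma~\ref{elem}(iii), and $K\le\lambda\Delta/n$ on the inaction region. Now apply \eqref{loss}.
\end{proof}

Theorem~\ref{main}(i) is proved in Section~\ref{sec:analysis}, and the sharpness statements in Section~\ref{sec:example}.

\begin{proof}[Proof of the bounds in Corollary~\ref{cor}]
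(i) Let $Y$ receive the given cash flows at the times of a Poisson process of rate $\gamma$. A periodic review policy, applied at time $0$ and at these times, has the same expected cost in both models. Control band policies act only at these times. So the claim follows from Theorem~\ref{main}(i).

(ii) Condition \eqref{growth} holds for small $\lambda$. Let $\pi$ be the band of Theorem~\ref{main}(i), and let $A(t)$ be its expected undiscounted cost on $[0,t]$. The bands constructed below lie in $[-N,N]$, with $N$ independent of $\lambda$. Put $\bar J=\sup_{[-N,N]}J_\pi$. By the Markov property, $\int_{(s,\infty)}e^{-\lambda(t-s)}dA(t)\le\bar J$ for all $s\geq0$. Integrating over $s\in[0,T]$ gives $A(T)\le\lambda T\bar J+J_\pi(x)$. The average cost of $\pi$ is therefore at most $\lambda\bar J\le\Phi\lambda V(x)+O(\lambda)$. By the Abelian theorem, $\limsup_{\lambda\downarrow0}\lambda V(x)$ is at most the upper long run average cost of any policy.
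\end{proof}

\section{Analysis of Two Control Bands}\label{sec:analysis}

We now prove Theorem~\ref{main}(i). The first candidate is
\[
\pi_1=(a,\alpha,\beta,b).
\]
Its slacks vanish. If $\Delta=0$ there are no gaps, and $\pi_1$ is optimal. Otherwise we rescale time and costs so that $\lambda=1$ and $\Delta=1$. Then $Z\ge1$. Let $k$ be the greatest height of a gap, or $0$ if there is none. If $k\le\eta$, then \eqref{loss} gives $J_{\pi_1}-V\le\eta\le\eta Z$.

From now on $k>\eta$. After a reflection if necessary, the highest gap $I=(p,p')$ lies in $S^+$. Let $\Lambda$ be the value of $Z$ on $[p,p']$, and let $y>p'$ be the largest target of this interval. Since $\alpha$ and $\beta$ are largest minimizers and $W-U$ is non-decreasing, each of them is either less than $p$ or at least $y$. The second candidate is
\[
\pi_2=\bigl(p',\,y,\,\max(y,\beta),\,b\bigr).
\]

Let $k_L$ and $k_R$ be the suprema of $K$ on $[a,p]$ and on $[p',b]$, and put $B=1-k_L-k_R$. By Proposition~\ref{struct}(iv) we have $k\le B$. In particular $k_L,k_R<1-\eta<\eta$. Define
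\[
\bar y=\min(y,a_0),\qquad w=\bar y-p,\qquad s_0=\min(p'-p,\ kw/B),\qquad r=\nu\{s:|s|\ge s_0\}.
\]
Thus $r$ is the rate of long jumps. The drop of $Z$ to the left of the gap is measured by
\[
h=\Lambda-\min_{(-\infty,p]}Z,\qquad
h'=\begin{cases}h,&\beta>p,\\ \Lambda-Z(\beta),&\beta<p.\end{cases}
\]
Theorem~\ref{main}(i) follows from the next result.

\begin{proposition}\label{dich}
(i) If $h'(1+r)\le k(\eta-k_R)$, then $J_{\pi_2}\le V+\eta Z$.

(ii) If $h'(1+r)>k(\eta-k_R)$, then $J_{\pi_1}\le V+\eta Z$.
\end{proposition}

Four lemmas prepare the proof. The first places the graph of $K$ on $I$ under a triangle.

\begin{lemma}\label{tri}
For $x\in I$ we have $K(x)\le B(\bar y-x)/w$.
\end{lemma}

\begin{proof}
For almost every $x\in I$, convexity gives $K(x)\le F(x)\le(a_0-x)|F'(x)|$. Together with Proposition~\ref{struct}(iii), this shows that $K(x)\le(\bar y-x)|F'(x)|$. Convexity and Proposition~\ref{struct}(iv) give
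\[
(x-p)|F'(x)|\le F(p)-F(x)\le B-K(x).
\]
Hence $(x-p)K(x)\le(\bar y-x)(B-K(x))$, which is the claim. It extends to all $x\in I$ by continuity.
\end{proof}

\begin{lemma}\label{left}
Suppose that $\beta<p$. Then $Z(\beta)\le Z\le Z(b)$ on $[\beta,\infty)$. Moreover $Z(\alpha)=1$, $F(\alpha)\le1$ and $h\le h'/k$.
\end{lemma}

\begin{proof}
The function $Z-U$ is non-decreasing and $\beta$ minimizes $U$, so $Z\ge Z(\beta)$ on $[\beta,\infty)$. The upper bound is the mirror image of Lemma~\ref{elem}(ii). The point $\alpha$ minimizes $Z$ on $(-\infty,a_0]$, which contains $\beta$. Hence it minimizes $Z$ on $\R$, and $Z(\alpha)=1$.

Let $\tau$ be the exit time from a small interval around $\alpha$ on which $K=0$. Then
\[
1=Z(\alpha)\ge E_\alpha\Bigl[\int_0^\tau e^{-t}F(Y_t)\,dt+e^{-\tau}\Bigr].
\]
So the infimum of $F$ on this interval is at most $1$. Shrinking the interval gives $F(\alpha)\le1$.

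Let $x\in I$. From $U(\beta)\le U(\alpha)$ and $U(\beta)\le U(y)$ we get
\[
h-h'=W(\beta)-W(\alpha)\le(c+d)(x-\alpha),\qquad h'\ge W(y)-W(\beta)\ge(c+d)(y-x).
\]
For almost every $x\in I$ we also have
\[
(x-\alpha)|F'(x)|\le F(\alpha)-F(x)\le1-K(x),\qquad (y-x)|F'(x)|\ge K(x).
\]
Thus $h-h'\le h'(1-K(x))/K(x)$. Now let $K(x)\to k$.
\end{proof}

The next lemma limits how concentrated the occupation measure of a L\'evy process can be.

\begin{lemma}\label{occ}
For a stopping time $\tau$, let $\mu(dz)=E_0\int_0^\tau e^{-t}1_{\{Y_t\in dz\}}dt$ and $m=\mu(\R)$.

(i) An open interval of length $s$ has $\mu$-measure at most $\mu((-s,\infty))$.

(ii) Let $\kappa$ be lower semicontinuous with $0\le\kappa\le\kappa_1$. Suppose that $\kappa(z)+\kappa(z+s)\le\kappa_2$ whenever $|s|\ge s_0$. Then $(1+2r)\int\kappa\,d\mu\le\kappa_1+r\kappa_2m$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be smooth with compact support, and put $\psi(x)=\int f(x+z)\mu(dz)$. By Dynkin's formula,
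\[
(1-\A)\psi(x)=f(x)-E_0\bigl[e^{-\tau}f(x+Y_\tau)\bigr]\le f(x).
\]
We may assume that $\psi\not\equiv0$. It is smooth and vanishes at infinity, so it has a positive maximum at some $x^*$. There $\psi'=0$ and $\psi''\le0$, and hence
\begin{equation}\label{maxp}
\psi(x^*)+\int_{|s|\ge s_0}\bigl[\psi(x^*)-\psi(x^*+s)\bigr]\nu(ds)\le f(x^*).
\end{equation}

For (i), let $f$ lie below the indicator of the interval. By \eqref{maxp}, $f(x^*)>0$, so $x^*$ is in the interval. Hence $\int f\,d\mu\le\psi(x^*)\le\mu((-s,s))$.

For (ii), let $f\le\kappa$. Then $\psi(x^*)+\psi(x^*+s)\le\kappa_2m$ for $|s|\ge s_0$, and \eqref{maxp} gives $(1+2r)\psi(x^*)\le\kappa_1+r\kappa_2m$.

In both cases we finish by taking the supremum over $f$.
\end{proof}

We use this to bound the loss of $\pi_1$ up to its first transfer. Put
\[
\delta=\frac{k(\eta-k_L)(\eta-k_R)}{1+r}.
\]

\begin{lemma}\label{cycle}
Let $x\in(a,b)$ and let $\tau$ be the exit time of $Y$ from $(a,b)$. Put $m=1-E_xe^{-\tau}>0$ and $L=E_x\int_0^\tau e^{-t}K(Y_t)\,dt$. Then $L\le\eta m+\delta$. If $x\ge\bar y$, then $L\le m/2$.
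\end{lemma}

\begin{proof}
Let $\mu$ be the measure of Lemma~\ref{occ} for $Y-x$ and $\tau$. Put $k_0=\max(k_L,k_R)$, so that $B+k_0\le1$.

Suppose first that $x\ge\bar y$. Let $T(z)=(\bar y-z)/w$ on $(p,\bar y)$, and $T=0$ elsewhere. By Lemma~\ref{tri}, $K\le k_0+(B-k_0)T$ on $(a,b)$. For $0<s<w$ let $M(s)=\mu((p-x,\,p-x+s))$. Lemma~\ref{occ}(i) gives $M(s)\le\mu((-s,\infty))$. Since $x\ge\bar y$, we also have $M(w-s)\le\mu((-\infty,-s))$. Thus $M(s)+M(w-s)\le m$, and
\[
\int T(x+z)\mu(dz)=\frac1w\int_0^wM(s)\,ds\le\frac m2 .
\]
It follows that $L\le(B+k_0)m/2\le m/2$.

Now let $x\in(a,b)$ be arbitrary, and put $\kappa=(K-k_0)^+1_I$. Then $\kappa\le k-k_0$. We claim that $\kappa(z)+\kappa(z+s)\le B-k_0$ for $s\ge s_0$. This is clear unless both points are in $I$. If they are, then $s<p'-p$, so $s\ge kw/B$. Lemma~\ref{tri} then gives $K(z+s)\le B-k$, and the claim follows. Lemma~\ref{occ}(ii), applied to $\kappa(x+\cdot)$, now yields
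\[
(1+2r)(L-k_0m)\le k-k_0+r(B-k_0)m .
\]
Put $\varepsilon=L-\eta m$, which we may assume is positive. The last inequality reads
\begin{equation}\label{eps}
(1+2r)\varepsilon+\bigl[\eta-k_0+r(2\eta-B-k_0)\bigr]m\le k-k_0 .
\end{equation}
The bracket is positive. Let
\[
A=k-\eta,\qquad u=B-k,\qquad v=k-k_0-u .
\]
Then $v\ge2k-1\ge2A>0$. Since $L\le km$, we have $m\ge\varepsilon/A$. Inserting this in \eqref{eps} gives $\varepsilon(u+v+rv)\le A(u+v)$. Therefore
\[
(1+r)\varepsilon\le A+Au/v\le A+u/2 .
\]
Finally $k+k_L+k_R+u=1$, so $A=\eta^2k-\eta(k_L+k_R+u)$. As $\eta>1/2$ and $k\le1$,
\[
A+u/2\le\eta^2k-\eta(k_L+k_R)\le k(\eta-k_L)(\eta-k_R).
\]
Hence $\varepsilon\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{dich}(i)]
We apply \eqref{loss} to $\pi_2$. The integral contributes at most $k_R$. A deposit from $z\le p'$ has slack $\Lambda-Z(z)\le h$, and the slack is zero when $z\ge p$. After time $0$, a deposit from below $p$ requires a jump of size less than $p-p'\le-s_0$. By the compensation formula, deposits contribute at most $h(1+r_-)$, where $r_-=\nu((-\infty,-s_0])$.

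If $\beta>p$, withdrawals have no slack. Then $J_{\pi_2}-V\le k_R+h'(1+r)\le\eta\le\eta Z$.

Suppose that $\beta<p$. Each withdrawal then has slack
\[
U(y)-U(\beta)\le Z(y)-Z(\beta)\le h' .
\]
Let $\mathcal N(z)$ be the expected discounted number of withdrawals from the initial level $z$. We bound it in terms of $r_+=\nu([s_0,\infty))$. Fix $x\in I$ and put
\[
\zeta=\int_{s<0}\bigl[\Lambda-Z(x+s)\bigr]\nu(ds).
\]
The integrand is bounded and non-negative, and it vanishes near $0$.

Consider a deposit after time $0$, made from a level $z'$ reached by a jump of size $s\le0$. Then $x+s<z'\le p'$. By Lemma~\ref{elem}, this deposit increases $Z$ by
\[
Z(y)-Z(z')\le\Lambda-C-Z(z')\le\Lambda-Z(x+s).
\]
By the compensation formula, the expected discounted sum of these increases is at most $\zeta$. Each withdrawal decreases $Z$ by at least $Z(b)-\Lambda$. Since $F\ge K$, formula \eqref{dynkin} for $Z$ gives
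\[
(Z(b)-\Lambda)\,\mathcal N(z)\le Z(z)+\zeta,\qquad z>p' .
\]
For $z\le p'$ we have $\mathcal N(z)=\mathcal N(y)$, and $Z(y)\le\Lambda$. As $Z\ge1$ and $\Lambda\ge1$, in both cases
\begin{equation}\label{N1}
(Z(b)-\Lambda)\,\mathcal N(z)\le(\Lambda+\zeta)Z(z).
\end{equation}

Next we use \eqref{K} at $x$. We have $F(x)\le F(\alpha)\le1$. Also $Z\le\Lambda$ on $[x,y]$ and $Z\le Z(b)$ beyond $y$. Hence
\begin{equation}\label{N2}
(Z(b)-\Lambda)\,\nu((y-x,\infty))\ge\Lambda+\zeta-1+K(x)\ge(\Lambda+\zeta)K(x)>0 .
\end{equation}
Together, \eqref{N1} and \eqref{N2} give $\mathcal N(z)\le\nu((y-x,\infty))Z(z)/K(x)$. By Lemma~\ref{tri}, $y-x\ge K(x)w/B$. Letting $K(x)\to k$, we obtain $\mathcal N\le r_+Z/k$. Using $h\le h'/k$ from Lemma~\ref{left}, we conclude that
\[
J_{\pi_2}-V\le k_R+h(1+r_-)+\frac{h'r_+}{k}Z\le\Bigl(k_R+\frac{h'(1+r)}k\Bigr)Z\le\eta Z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{dich}(ii)]
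Let $S^*=S^+\cap[p,\infty)$. By Lemma~\ref{elem}(ii), $Z\ge\Lambda$ on $S^*$. We first find an excessive function $Q$ and a number $q_0\ge1$ such that
\begin{itemize}
\item[(Q1)] $1\le Q\le Z$ on $\R$, and $Q\ge Q(\alpha)$ on $(-\infty,a]$;
\item[(Q2)] $Q\ge q_0$ on $[\bar y,\infty)$, and $Q\ge q_0+h'$ on $S^*$;
\item[(Q3)] $Q\le q_0$ at those of $\alpha,\beta$ that are less than $p$.
\end{itemize}
If $\alpha>p$, take $Q=Z$ and $q_0=1$. If $\beta<p$, take $Q=Z$ and $q_0=Z(\beta)$. In these two cases the properties follow from Lemmas~\ref{elem}(ii) and~\ref{left}.

In the remaining case $\alpha<p<\beta$, put $\hat Z=Z-G$. By Lemma~\ref{elem}(iv), $G$ takes a single value on $(-\infty,p]\cup S^*$. So $\alpha$ minimizes $\hat Z$ on $(-\infty,p]$, and $\hat Z\ge\hat Z(\alpha)+h$ on $S^*$. For $z>p$, definition \eqref{G} gives $G(p)\ge Z(p)-Z(z)-C+G(z)$. Since $h=W(p)-W(\alpha)\ge C$, it follows that
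\[
\hat Z(z)\ge\hat Z(p)-C\ge\hat Z(\alpha).
\]
Thus $\hat Z(\alpha)=\min\hat Z\le\min Z=1$. The function $Q=\min(Z,\ \hat Z+1-\hat Z(\alpha))$ is therefore excessive, and it satisfies (Q1)--(Q3) with $q_0=1$.

Now put
\[
\Gamma=k_L+(\eta-k_L)Q,\qquad \rho_0=k_L+(\eta-k_L)q_0\ge\eta .
\]
By (Q1), $\Gamma\le\eta Z$. By (Q2) and the hypothesis, $\Gamma\ge\rho_0$ on $[\bar y,\infty)$ and $\Gamma\ge\rho_0+\delta$ on $S^*$. Under $\pi_1$ let
\[
R(x)=J_{\pi_1}(x)-V(x)=E_x\int_0^\infty e^{-t}K(X_t)\,dt .
\]
This function is bounded. It equals $R(\alpha)$ on $(-\infty,a]$ and $R(\beta)$ on $[b,\infty)$. It suffices to show that $R\le\Gamma$.

Let $\rho=\max(\rho_0,R(\alpha),R(\beta))$ and $\varepsilon=\rho-\rho_0$. Lemma~\ref{cycle} and the strong Markov property give
\begin{equation}\label{Rb}
R\le\rho+\delta\quad\text{on }\R,\qquad R<\rho\quad\text{on }[\bar y,b).
\end{equation}
Hence $R-\Gamma\le\varepsilon$ on $S^*\cup[\bar y,\infty)$.

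On the open set $O'=(a,\bar y)\setminus S^*$ we have $K\le k_L$. Let $\tau'$ be the exit time of $Y$ from $O'$. Since $Q$ is excessive,
\begin{equation}\label{climb}
(R-\Gamma)(x)\le E_x\bigl[e^{-\tau'}(R-\Gamma)(Y_{\tau'})\bigr],\qquad x\in O',
\end{equation}
and $E_xe^{-\tau'}<1$ for these $x$. By (Q1), on $(-\infty,a]$ we have $R-\Gamma\le\varepsilon'$, where $\varepsilon'=(R-\Gamma)(\alpha)$.

We claim that $\varepsilon'\le\varepsilon$. If $\alpha\ge y$ this has been shown. Otherwise $\alpha\in O'$, and \eqref{climb} gives $\varepsilon'\le\max(\varepsilon,\varepsilon')E_\alpha e^{-\tau'}$, which proves the claim. It follows that $R-\Gamma\le\varepsilon$ off $O'$, and that $(R-\Gamma)(x)\le\varepsilon E_xe^{-\tau'}$ on $O'$.

Suppose that $\varepsilon>0$. Then $\rho=R(x)$ for some $x\in\{\alpha,\beta\}$. By \eqref{Rb} we have $x<p$, so $x\in O'$. By (Q3), $\Gamma(x)\le\rho_0$. Hence $\varepsilon\le(R-\Gamma)(x)<\varepsilon$, a contradiction. So $\varepsilon=0$ and $R\le\Gamma$.
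\end{proof}

\section{An Example}\label{sec:example}

One family of instances proves all of the sharpness statements. Fix $n\ge1$ and $\theta>0$, and let $\varepsilon>0$ be small. Take $\lambda=1$, $c=d=0$, $C=\varepsilon$ and $D=1/\varepsilon$. Let $Y$ be compound Poisson, with
\[
\nu=\varepsilon\theta\sum_{i=0}^{n-1}\delta_{3-i/n},\qquad \phi(x)=(1-x)^++\varepsilon^{-2}(x-3)^+ .
\]
Here $\delta_s$ is the unit mass at $s$. A higher balance in $[0,1]$ is cheaper to hold, but exposes the manager to more of the jumps that force a withdrawal.

The balance cannot fall before the first withdrawal, so $V(x)\ge\min\{1/\varepsilon,\ \varepsilon^{-2}(x-3)^+\}$. Condition on the first jump. If $x$ is in the inaction region of an $n$-band policy $\pi$, we find that
\begin{equation}\label{low}
J_\pi(x)\ge\frac{\ell(x)}{1+\varepsilon\theta n},\qquad
\ell(x)=(1-x)^++\theta\sum_{i=0}^{n-1}\min\Bigl\{1,\frac{(x-i/n)^+}{\varepsilon}\Bigr\}.
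\end{equation}

For an upper bound on $V$, let $0\le j\le n$ and $x\le j/n$. Move to $j/n$, and afterwards withdraw down to $1$ whenever the balance exceeds $3$. Exactly $j$ of the possible first jumps cause a withdrawal. After the first jump the balance stays in $[1,3]$, where $\phi=0$, and the later withdrawals cost at most $\nu(\R)D=\theta n$ in total. The expected discount factor at the first jump is $O(\varepsilon)$. Hence
\begin{equation}\label{up}
V(x)\le\ell_j+O(\varepsilon)\quad\text{for }x\le j/n,\qquad \ell_j=1-j/n+\theta j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Take $n=1$ and $\theta=\Phi$. By \eqref{up}, $V(0)\le1+O(\varepsilon)$ and $V(\varepsilon)\le\Phi+O(\varepsilon)$. Let $\pi$ be any control band policy, and consider its action at the level $\varepsilon$.

If it deposits there, it also moves the level $0$ to an inaction point above $\varepsilon$. Then \eqref{low} gives $J_\pi(0)\ge\Phi-O(\varepsilon)$. If it waits there, then $J_\pi(\varepsilon)\ge1+\Phi-O(\varepsilon)=\Phi^2-O(\varepsilon)$. If it withdraws there, then $J_\pi(\varepsilon)\ge1/\varepsilon$. In each case $J_\pi/V\ge\Phi-O(\varepsilon)$ at $0$ or at $\varepsilon$, uniformly in $\pi$.
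\end{proof}

The policies used for \eqref{up} act only at time $0$ and at jump times. Add jumps of size zero so that the total jump rate is $\gamma/(1-\gamma)$. The example is then a periodic review problem with discount factor $\gamma$ and one-period cost $(1-\gamma)\phi$. This proves the sharpness in Corollary~\ref{cor}(i).

\begin{proof}[Proof of sharpness in Theorem~\ref{nband}]
Take $\theta=3$, and note that $\Delta\le V(0)\le1+O(\varepsilon)$. Let $x_0=0$, and let $x_j=(j-1)/n+\varepsilon$ for $1\le j\le n$. For $j\ge1$ we have $\ell(x_j)=\ell_j+1/n-\varepsilon$. For $j<n$ we have $\ell\ge3(j+1)\ge\ell_j+2$ on $[x_{j+1},\infty)$.

Fix $0\le\kappa<1/n$, and suppose that an $n$-band policy has $J_\pi\le V+\kappa\Delta$. Let $y_j$ be the inaction point occupied at time $0$ when the initial level is $x_j$. For small $\varepsilon$, a withdrawal from $x_j$ is too costly. So \eqref{low} and \eqref{up} force $y_j>x_j$ for $j\ge1$ and $y_j<x_{j+1}$ for $j<n$. Thus
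\[
y_0<x_1<y_1<\dots<x_n<y_n ,
\]
and the policy acts at $x_1,\dots,x_n$. Its inaction region has at least $n+1$ components, a contradiction.
\end{proof}

\appendix
\section{Appendix}

We prove Propositions~\ref{shape} and~\ref{struct} by first allowing transfers only at the times of a Poisson process of rate $q$. Derivatives of convex functions are right derivatives.

Let $e_q$ be an independent exponential time of rate $q$, and put
\[
\mathcal Pf(x)=E_xf(Y_{e_q}),\qquad \Lq f=\lambda f-q(\mathcal Pf-f),\qquad \T f(x)=\min_y\{f(y)+g(y-x)\}.
\]
Also let $\gamma=q/(q+\lambda)$. If $f\in C^2$ has bounded first and second derivatives, then $q(\mathcal Pf-f)=\mathcal P\A f$, which is bounded by $\|\A f\|_\infty$.

Let $\omega(x)=\max(-cx,dx)$. By \eqref{growth}, $\phi-\lambda\omega\to\infty$ at $\pm\infty$. It follows that
\[
f\mapsto\T\bigl(\phi/(q+\lambda)+\gamma\mathcal Pf\bigr)
\]
maps the set of continuous $f$ with $f-\omega$ bounded into itself, with all minima attained. This map is monotone and is a contraction in the uniform norm. Let $v$ be its fixed point, and write $H=\phi/(q+\lambda)+\gamma\mathcal Pv$, so that $v=\T H$. Define $v_0$ and $H_0$ in the same way with $C=D=0$. Then $0\le v_0\le v$. Put
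\[
Z_q=v-v_0,\qquad K_q=(q+\lambda)(H-v)\ge0,\qquad F_q=(q+\lambda)(H_0-v_0)\ge0 .
\]
These definitions give
\begin{equation}\label{Lq}
\Lq v=\phi-K_q,\qquad\Lq v_0=\phi-F_q,\qquad\Lq Z_q=F_q-K_q .
\end{equation}

Iteration from $\omega$ shows that $v_0$ and $H_0$ are convex, and that $v_0'=\max(-c,\min(H_0',d))$. Hence $F_q$ is convex and its zero set is a compact interval $[a_q,b_q]$. We have $H_0'<-c$ exactly on $(-\infty,a_q)$, and $v_0'=d$ on $(b_q,\infty)$.

Subadditivity of $g$ gives $v(x)\le v(y)+g(y-x)$. Define targets as in Section~\ref{sec:main}, with $v$ in place of $V$. If $K_q(x)>0$, the minimum in $\T H(x)$ is attained at some $y\ne x$, and this $y$ is a target of $x$. Since a target has no target, $K_q$ vanishes at every target.

\begin{lemma}\label{A1}
For all $x\in\R$ and $s\ge0$,
\begin{equation}\label{star}
v(x)-v(x+s)\le C-s\,v_0'(x).
\end{equation}
If $x$ has a target $y>x$, then $x<a_q$ and $K_q(x)\le(y-x)|F_q'(x)|$. If $x$ has a target $y<x$, then $x>b_q$.
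\end{lemma}

\begin{proof}
Inequality \eqref{star} holds for the pair $(\omega,\omega)$. Suppose that it holds for a pair of iterates, and let $H,H_0$ be formed from them. By convexity of $\phi$,
\begin{equation}\label{starH}
H(x)-H(x+s)\le\gamma C-sH_0'(x),\qquad s\ge0 .
\end{equation}
The next iterate without fixed charges has slope $\vartheta=\max(-c,\min(H_0'(x),d))$ at $x$. We must show that $\T H(x)\le\T H(x+s)+C-s\vartheta$.

If $\vartheta=-c$, this follows from subadditivity. Otherwise $H_0'(x)\ge\vartheta$. Let $y$ attain the minimum in $\T H(x+s)$. If $y<x$, then $\T H(x)\le\T H(x+s)-ds$, which is enough. If $y\ge x$, then \eqref{starH} gives
\[
\T H(x)\le H(y)+C-(y-x)\vartheta\le H(y)+g(y-x-s)+C-s\vartheta,
\]
because $g(\xi)\ge-\xi\vartheta$ for all $\xi$. So \eqref{star} holds for all iterates. It passes to the limit wherever $v_0$ is differentiable, and then holds everywhere by right continuity.

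In particular \eqref{starH} holds at the fixed point. If $y>x$ is a target of $x$, then
\[
0\le\frac{K_q(x)}{q+\lambda}=H(x)-H(y)-C-c(y-x)<-(y-x)\bigl(H_0'(x)+c\bigr).
\]
This gives the second assertion. The third is its mirror image.
\end{proof}

\begin{lemma}\label{A2}
We have $F_q\le\phi$. Proposition~\ref{shape} holds for $v,v_0,a_q,b_q$ in place of $V,V_0,a_0,b_0$. The number $N$, the Lipschitz constants and a bound on $v(0)$ can be chosen independently of $q$.
\end{lemma}

\begin{proof}
For $x<a_q$, the function $v_0-v_0(\cdot+a_q-x)$ has a non-negative global maximum at $x$. Applying $\Lq$ there gives $0<F_q(x)\le\phi(x)-\phi(a_q)$. The same argument applies for $x>b_q$. Thus $F_q\le\phi$, and any minimizer $x^*$ of $\phi$ lies in $[a_q,b_q]$.

Choose a smooth $f\ge0$ with $f(0)=0$ and $f(x)=g(-x)$ for $|x|\ge1$. Let $M=\max_{[-1,1]}\phi+\|\A f\|_\infty$. Then $\Lq(f+M/\lambda)\ge\phi$ on $[-1,1]$. Waiting on $[-1,1]$, and moving to $0$ from elsewhere, shows that the contraction does not increase $f+M/\lambda$. Hence $v\le f+M/\lambda$.

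Let $W_q(x)=v(x)+cx$, which is bounded below. Suppose that $x<x^*-1$ and $W_q(x)<C+\inf W_q$. Choose a smooth $\chi\ge0$ with $\chi(0)=0$ and $\chi=C$ off $(-1,1)$. The function $W_q+\chi(\cdot-x)$ has a global minimum at some $z$ with $|z-x|<1$. There $W_q(z)<C+\inf W_q$, so $z$ has no target to its right. Since $z<b_q$, it has none to its left. Thus $K_q(z)=0$. By \eqref{Lq} and the minimum property,
\[
\phi(z)-\lambda f(z)\le M+\|\A\chi\|_\infty+c|E_0Y_1| .
\]
By \eqref{growth}, this bounds $|z|$ uniformly in $q$ and in all smaller discount rates.

So for a suitable $N$ we have $W_q\ge C+\inf W_q$ on $(-\infty,-N]$. Equality holds there, because $W_q(x)\le W_q(y)+C$ for $x\le y$. The mirror statement holds on $[N,\infty)$. The infima are therefore attained, and every point outside $(-N,N)$ has a target. Consequently all targets lie in $(-N,N)$, and by Lemma~\ref{A1} so do $a_q$ and $b_q$.

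For each $x$, then, the minimum in $\T H(x)$ is attained at some $y\in[-N,N]$. So $v(x+s)-v(x)\le H(y+s)-H(y)$ for every $s\in\R$. Taking the supremum over $x$ and using the definition of $H$, we get
\[
\lambda\sup_x[v(x+s)-v(x)]\le\max_{|y|\le N}[\phi(y+s)-\phi(y)] .
\]
This gives the uniform Lipschitz bound for $v$. The slopes of $v_0$ lie in $[-c,d]$.
\end{proof}

Lemma~\ref{elem} used only Proposition~\ref{shape}, so it now applies to $v$ and $v_0$. Write $S_q^\pm$ and $G_q$ for the corresponding objects. By Lemma~\ref{A1}, $K_q=0$ off $S_q^+\cup S_q^-$, and these two sets are separated by $[a_q,b_q]$.

\begin{lemma}\label{A3}
We have $K_q\le F_q$ and $\Lq(Z_q-G_q)\ge0$.
\end{lemma}

\begin{proof}
Fix $x$, and choose a maximizing sum for $G_q(x)$ in which all terms are positive. No $t_j$ lies in $S_q^+$, because $Z_q(s_j)>Z_q(t_j)$. Suppose that $t_j\in S_q^-$, with target $y$. The mirror image of Lemma~\ref{elem}(ii) gives $s_j<y$, and replacing $t_j$ by $y$ increases the sum. This is impossible, so $K_q(t_j)=0$ for all $j$.

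If $x\in S_q^+$, with target $y$, we can also arrange that $s_1=x$. If the sum is not empty and $s_1\le y$, replace $s_1$ by $x$. Otherwise put the pair $(x,y)$ in front. By Lemma~\ref{elem}(ii) the sum remains maximal, and $K_q$ still vanishes at every $t_j$.

The function
\[
s\mapsto Z_q(x+s)-\sum_j\bigl[Z_q(s_j+s)-Z_q(t_j+s)-C\bigr]
\]
lies above $(Z_q-G_q)(x+s)$, with equality at $s=0$. By \eqref{Lq},
\begin{equation}\label{multi}
\Lq(Z_q-G_q)(x)\ge\Bigl\{F_q(x)-\sum_j\bigl[F_q(s_j)-F_q(t_j)\bigr]\Bigr\}-K_q(x)+\sum_jK_q(s_j).
\end{equation}
The term in braces is non-negative, since the total decrease on $[x,\infty)$ of the convex function $F_q\ge0$ is at most $F_q(x)$. So $\Lq(Z_q-G_q)(x)\ge0$ whenever $K_q(x)=0$ or $x\in S_q^+$.

At $x\in S_q^+$ the function $G_q\ge0$ attains its maximum, by Lemma~\ref{elem}(iv). Hence $\Lq G_q(x)\ge0$, and $F_q(x)-K_q(x)=\Lq Z_q(x)\ge0$. By reflection the same holds on $S_q^-$. Thus $K_q\le F_q$ everywhere.

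Finally, let $x\in S_q^-$. By \eqref{star}, $Z_q(s)-Z_q(t)\le C$ for $x\le s\le t$. The maximizing sum is therefore empty, and the right side of \eqref{multi} is $F_q(x)-K_q(x)\ge0$.
\end{proof}

\begin{lemma}\label{A4}
Let $z_0<x_1<z_1<\dots<x_n<z_n$ and $1\le i\le n$. Then
\begin{equation}\label{budget}
\sum_{j=1}^nK_q(x_j)-\sum_{j=0}^nK_q(z_j)+\int_{z_{i-1}}^{x_i}1_{\{K_q>0\}}(F_q')^-\le\lambda\min Z_q .
\end{equation}
\end{lemma}

\begin{proof}
For a locally Lipschitz function $f$, define
\[
\mm(f)=f(x)-\int_{-\infty}^x(f')^+-\int_x^\infty(f')^-\ \in[-\infty,\infty).
\]
This does not depend on $x$, and $\mm(f)\le\inf f$. Taking $x=z_n$ shows that
\begin{equation}\label{alt}
\mm(f)\le\sum_{j=0}^nf(z_j)-\sum_{j=1}^nf(x_j).
\end{equation}
We have $\mm(f_1+f_2)\ge\mm(f_1)+\mm(f_2)$, with equality if $f_1'f_2'=0$ almost everywhere. The number $\mm(Z_q)$ is finite. Since $((\mathcal PZ_q)')^\pm\le\mathcal P((Z_q')^\pm)$, Fubini's theorem gives $\mm(\mathcal PZ_q)\ge\mm(Z_q)$.

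Let $f(x)$ be the integral of $1_{\{K_q>0\}}(F_q')^-$ over $[x,\infty)\cap[z_{i-1},x_i]$. By \eqref{Lq},
\[
(q+\lambda)Z_q+(K_q-f)=(F_q-f)+q\mathcal PZ_q .
\]
The function $F_q-f$ is non-increasing up to $a_q$, vanishes there, and is non-decreasing afterwards. So $\mm(F_q-f)=0$. On the open set $\{K_q>0\}$ we have $Z_q'=0$, by Lemma~\ref{elem}(iii). Almost everywhere off this set we have $K_q'=f'=0$. Therefore
\[
(q+\lambda)\mm(Z_q)+\mm(K_q-f)\ge q\,\mm(Z_q).
\]
Hence $\mm(K_q-f)\ge-\lambda\mm(Z_q)\ge-\lambda\min Z_q$. Now apply \eqref{alt} to $K_q-f$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{shape} and~\ref{struct}]
\emph{Passage to the limit.} We have $0\le K_q\le F_q\le\phi$. Together with \eqref{budget}, this bounds the variation of $K_q$ on compact sets, uniformly in $q$. By the theorems of Arzel\`a--Ascoli and Helly, there is a sequence $q\to\infty$ along which
\begin{itemize}
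\item $v$ and $v_0$ converge uniformly on $\R$;
\item $a_q\to a_0$ and $b_q\to b_0$;
\item $F_q\to F$ locally uniformly, and $K_q\to\bar K$ pointwise.
\end{itemize}
Until the last step, $V$ and $V_0$ denote the limits of $v$ and $v_0$, and the objects of Section~\ref{sec:main} are formed from them.

Proposition~\ref{shape} follows from Lemma~\ref{A2}, and $G_q\to G$ uniformly. The function $F$ is convex and vanishes on $[a_0,b_0]$. The function $\bar K$ has locally bounded variation, and $0\le\bar K\le F$.

The distance from a point to its target is bounded below uniformly in $q$, by the Lipschitz bound. So limits of targets are targets. If $\bar K(x)>0$, it follows that either $x<a_0$ and $x\in S^+$, or $x>b_0$ and $x\in S^-$. In particular,
\begin{equation}\label{int}
\text{if $\bar K>0$ on a neighborhood of $x$, then $x\in O$.}
\end{equation}

For Lipschitz $f$, the resolvent identity shows that $\mathcal Pf(Y_t)-\int_0^tq(\mathcal Pf-f)(Y_s)\,ds$ is a martingale. Also $\|\mathcal Pf-f\|_\infty$ is at most the Lipschitz constant of $f$ times $E_0|Y_{e_q}|$, which tends to $0$. Apply this to $v$, $Z_q$ and $Z_q-G_q$. By \eqref{Lq}, Lemma~\ref{A3} and bounded convergence, Proposition~\ref{struct}(i) and (ii) hold with $\bar K$ in place of $K$.

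\emph{Identification of $\bar K$.} Let $x$ be a continuity point of $\bar K$. If $x\notin O$, then $\bar K(x)=0=K(x)$ by \eqref{int}. If $x\in O$, then $Z$ is constant near $x$. Let $\tau$ be the exit time from a small interval around $x$. By the compensation formula, the martingale property expressing $(\lambda-\A)Z=F-K$ holds up to time $\tau$. Hence
\[
E_x\int_0^\tau e^{-\lambda t}(K-\bar K)(Y_t)\,dt=0 .
\]
Shrinking the interval gives $\bar K(x)=K(x)$. Thus $K=\bar K$ outside a countable set.

If $Y$ is compound Poisson or constant, then $q(\mathcal Pv-v)=\mathcal P\A v$ converges uniformly. In that case $\bar K$ is continuous, and $K=\bar K$ everywhere. For any other L\'evy process the potential measures have no atoms \cite[Proposition I.15]{B}, so $Y$ spends no time in a countable set. This proves (i). Since $K$ is continuous on $O$, it also proves (ii).

\emph{Parts (iii) and (iv).} By convexity, $F_q'\to F'$ almost everywhere. Part (iii) follows from Lemma~\ref{A1}, since any limit of the targets of $x$ is at most the largest target.

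For (iv), let $x_1<\dots<x_n$ lie in distinct gaps. By continuity of $K$ on the gaps, we may assume that $\bar K(x_j)=K(x_j)$. At an endpoint of a gap $K$ vanishes, and $\bar K$ takes arbitrarily small values arbitrarily close to it. This follows from the continuity of $K$ if the endpoint is in $O$, and from \eqref{int} if it is not. Choose such a point $z_{j-1}$ near the left end of the gap of $x_j$, and such a point $z_n$ near the right end of the last gap. Let $q\to\infty$ in \eqref{budget}, using Fatou's lemma. Then let the $z_j$ tend to the endpoints with $\bar K(z_j)\to0$. This gives (iv).

\emph{The limits are the value functions.} For $n>N$, let $\Pi_n$ be a bounded smooth function that equals the identity on $[-n,n]$. Choose it with $0\le\Pi_n'\le1$ and with $\Pi_n''$ bounded uniformly in $n$. Then $V_n=V\circ\Pi_n$ is bounded and satisfies $V_n(x)\le V_n(y)+g(y-x)$. The function $f_n=V-V_n$ is smooth and non-negative, and $\A f_n\to0$ pointwise and boundedly. Moreover
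\[
(\lambda-\A)V_n=\phi-K-\lambda f_n+\A f_n\le\phi+\A f_n .
\]
For any policy $\pi$, optional stopping between transfers gives
\[
V_n(x)\le J_\pi(x)+E_x\int_0^\infty e^{-\lambda t}\A f_n(X_t)\,dt .
\]
Letting $n\to\infty$ shows that $V\le J_\pi$. Conversely, the proof of the bound in Theorem~\ref{nband} uses only properties now established for the limit. It gives policies with $J_\pi\le V+\Delta/n$ for every $n$. So $V$ is the value function.

The same lower bound applies to $V_0$ when $C=D=0$, since $(\lambda-\A)V_0=\phi-F$. By \eqref{dynkin}, the band $(a_0-\varepsilon,a_0,b_0,b_0+\varepsilon)$ then costs at most $V_0+\max\{F(a_0-\varepsilon),F(b_0+\varepsilon)\}/\lambda$. This tends to $V_0$ as $\varepsilon\downarrow0$, so $V_0$ is the value function without fixed charges.
\end{proof}

\end{document}
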